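\documentclass[11pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{\bf The Complexity of Approximating the Spectral Gap \\ of the
  P\'olya-Gamma Gibbs Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  For Bayesian logistic regression with $n$ observations, polynomially
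  bounded covariates and a standard normal prior, it is shown to be
  NP-hard to approximate the spectral gap, $1-\lambda_*$, of the
  P\'olya-Gamma Gibbs sampler within a factor of
  $n^{1/2-\varepsilon}$.  It is NP-hard even to decide whether
  $\lambda_*$ is close to 0 or close to 1.  The exponent $1/2$ is
  sharp: an explicit function of the first two posterior moments,
  which can be estimated in polynomial time, determines the gap within
  a factor of order $\sqrt{n}\log n$.  Under standard complexity
  assumptions, it follows that no polynomial-time confidence bound,
  and no system of polynomial-length proofs, can verify a constant
  spectral gap on all data sets for which $\lambda_*$ is near 0.  It is
  also shown that the sampler can be nearly stationary after one step
  from the posterior mode while its gap is at most
  $n^{-1/2+\varepsilon}$.
\end{abstract}

\section{Introduction}
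\label{sec:intro}

Suppose that binary responses $y_1,\dots,y_n$ are modeled as
independent, with success probabilities $F(x_i^T\beta)$, where
$F(s)=1/(1+e^{-s})$ and $x_1^T,\dots,x_n^T$ are the rows of a known
$n\times p$ matrix $X$.  Give $\beta$ a $\mathrm{N}_p(b,B)$ prior, and
write $\psi_i=x_i^T\beta$ for the $i$th linear predictor.  The
posterior distribution, $\Pi$, has density $\pi\propto e^{-V}$, where
\[
V(\beta)=\frac12(\beta-b)^TB^{-1}(\beta-b)
+\sum_{i=1}^n\big[\ell(\psi_i)-y_i\psi_i\big]\,,\qquad
\ell(s)=\log(1+e^s)\,.
\]
The function $V$ is smooth and strongly convex.

A standard way to sample from $\Pi$ is the P\'olya-Gamma (PG) Gibbs
sampler of \citet{psw}.  For $s\in\R$, the $\mathrm{PG}(1,s)$
distribution has density $\cosh(s/2)e^{-s^2w/2}g(w)$ on $(0,\infty)$,
where $g$ is the density whose Laplace transform at $a\ge0$ is
$1/\cosh\sqrt{a/2}$.  For $w\in(0,\infty)^n$, put
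$\Omega(w)=\mathrm{diag}(w_1,\dots,w_n)$ and
\[
\Sigma(w)=\big(X^T\Omega(w)X+B^{-1}\big)^{-1},\qquad
\mu(w)=\Sigma(w)\Big[\sum_{i=1}^n\big(y_i-\tfrac12\big)x_i+B^{-1}b\Big]\,.
\]
One iteration of the sampler takes $\beta$ to $\beta'$ as follows.
\begin{enumerate}
\item Draw $w_i\sim\mathrm{PG}(1,x_i^T\beta)$, independently for
  $i=1,\dots,n$.
\item Draw $\beta'\sim\mathrm{N}_p(\mu(w),\Sigma(w))$.
\end{enumerate}

\citet{dh} proved that the Markov operator of this chain is
trace-class, so its rate of convergence is its second largest
eigenvalue, $\lambda_*$.  They then used the Monte Carlo method of
\citet{qhk} to obtain a confidence interval for an upper bound on
$\lambda_*$.  That interval is valid as the Monte Carlo sample size
tends to infinity with the data held fixed.  This leaves open how well
$\lambda_*$ can be approximated with an amount of computation that is
polynomial in the size of the data set.

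We answer this question up to a factor of $n^{o(1)}$.  Our main result
is that, under the $\mathrm{N}_p(0,I_p)$ prior and for any fixed
$\varepsilon\in(0,1/2)$, it is NP-hard to distinguish
\[
\lambda_*\le n^{-\varepsilon/100}
\qquad\text{from}\qquad
\lambda_*\ge 1-n^{-1/2+\varepsilon}\,,
\]
even if all covariates lie in $[-1,1]$.  In the other direction, we
prove a two-sided bound on $1-\lambda_*$ that holds for every data set
and involves only the posterior mean and covariance.  It yields a
polynomial-time confidence interval for the gap, with finite-sample
coverage, whose endpoints have ratio $O(\sqrt n\log n)$.  So the best
approximation factor available in polynomial time is $n^{1/2+o(1)}$,
unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (that is, unless every
problem in NP has a polynomial-time randomized algorithm).

Earlier convergence results for the PG Gibbs sampler include uniform
ergodicity \citep{ch} and a strengthening of it \citep{bk}.
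\citet{lz} bounded the mixing time from a warm start by
$\|X\|^2\|B\|$ times logarithmic factors, and \citet{az} obtained
related bounds for probit regression.  \citet{jspd} showed that
imbalanced data make the sampler slow in the bulk of the posterior.
On the estimation side, \citet{ck} gave a consistent estimator of the
whole spectrum, again for fixed data.  \citet{hsu} gave finite-sample
intervals for the gap of a finite reversible chain, from runs whose
length grows with the number of states.

The closest precedent for our main result is the work of \citet{bbm}.
They proved that testing convergence is computationally hard when the
input is an arbitrary circuit describing a Markov chain.  One of their
reductions attaches heavy self-loops to the satisfying assignments of
a formula, and we borrow from them the idea of turning solutions into
traps.  Here, however, the transition rule is fixed, the target is
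strongly log-concave, and only the covariates can be chosen.
Log-concavity might be expected to make the problem easy.  By the
Kannan--Lov\'asz--Simonovits (KLS) inequality, recently proved
\citep{bkl}, the covariance matrix of a log-concave target determines
the gap of its Langevin diffusion up to a universal constant.  Our
results show that the PG Gibbs sampler behaves differently, and by how
much.

Section~\ref{sec:bounds} states two general bounds on $\lambda_*$.
Section~\ref{sec:complexity} contains the main theorem and its
consequences.  The data sets used to prove it are constructed in
Section~\ref{sec:construction}, and Section~\ref{sec:versus} uses them
to compare the spectral gap with mixing from typical starting values.
The longer proofs are in the Appendix.

\section{Bounds on the Spectral Gap of the PG Gibbs Sampler}
\label{sec:bounds}

Let $k(\beta,\beta')$ be the transition density of the sampler, and let
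$K$ denote both its kernel and its operator on $L^2(\Pi)$.
Expectations refer to the joint distribution in which $\beta\sim\Pi$
and $w$ given $\beta$ is drawn as in Step 1.  Under that distribution,
$\beta$ given $w$ is $\mathrm{N}_p(\mu(w),\Sigma(w))$.  For real
$f\in L^2(\Pi)$, let $\|f\|^2=\E f^2$ and
\[
Pf(w)=\E[f(\beta)\mid w]\,,\qquad \cE(f)=\E(f-Pf)^2=\E\Var(f\mid w)\,.
\]
Since $K=P^*P$ \citep{lwk}, we have
\begin{equation}
  \label{eq:var}
  \lambda_*=\sup_{f\ne0}\frac{\Var(Pf)}{\|f\|^2}\,,\qquad
  1-\lambda_*=\inf_{\Var(f)>0}\frac{\cE(f)}{\Var(f)}\,.
\end{equation}
Throughout, $C$ denotes a positive absolute constant whose value may
change from line to line.

Our first bound uses only two moments of $\psi=X\beta$.  Define
\[
r_i=1+(\E\psi_i^2)^{1/2},\qquad D=\mathrm{diag}(r_1,\dots,r_n),\qquad
T=1+\lambda_{\max}\big(D^{-1/2}\Cov(\psi)D^{-1/2}\big)\,.
\]
The following result is proved in Appendix~\ref{app:moment}.

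\begin{proposition}
  \label{prop:moment}
  Let $n_b=n+b^TB^{-1}b$.  For all $X$, $y$, $b$ and $B$,
  \[
  \frac{T}{9}\;\le\;\frac{1}{1-\lambda_*}\;\le\;
  C\sqrt{n_b}\;T\log(2n_bT)\,.
  \]
\end{proposition}

The upper bound uses Theorem 1.1 of \citet{bkl}: there is an absolute
constant $c_0$ such that $\Var(h)\le c_0\,\E|\nabla h|^2$ for every
locally Lipschitz $h$, under every log-concave distribution with
identity covariance.  Using instead the earlier estimate
$c_0\le C\log(2p)$ of \citet{klartag} would only change the logarithm
to its $3/2$ power.  Our hardness results use neither theorem.

The second bound is a criterion for $\lambda_*$ to be near 0.  For
$W\sim\mathrm{PG}(1,s)$, let $\omega(s)=\E W$ and
$\iota(s)=s^2\Var(W)$, and define
\[
G(\beta)=B^{-1}+\sum_{i=1}^n\omega(\psi_i)\,x_ix_i^T\,,\qquad
J(\beta)=\sum_{i=1}^n\iota(\psi_i)\,x_ix_i^T\,.
\]
Thus $G(\beta)$ is the expected precision matrix of the next normal
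draw, and $J(\beta)$ is the Fisher information that $w$ carries about
$\beta$.  The chain cannot linger where the gradient of $V$ is large
relative to $G$, and it forgets its position within any region that is
small relative to $J$.  The next result, proved in
Appendix~\ref{app:criterion}, makes this precise.

\begin{proposition}
  \label{prop:criterion}
  Let $L,\eta>0$, put $\zeta=8(p+1)/L^2$, and let
  \[
  \cZ=\Big\{\beta:\ |\partial_jV(\beta)|\le L\sqrt{G_{jj}(\beta)}
  \ \text{ for } j=1,\dots,p\Big\}\,.
  \]
  Let $\cQ$ be a convex set such that
  $(\beta-\beta')^TJ(\beta'')(\beta-\beta')\le\eta^2$ for all
  $\beta,\beta',\beta''\in\cQ$.  Then
  \begin{enumerate}
  \item[(a)] $\Pi(\cZ^c)\le\zeta$;
  \item[(b)] $\dtv(K(\beta,\cdot),\Pi)\le\eta/2+\Pi(\cQ^c)$ for every
    $\beta\in\cQ$;
  \item[(c)] if $\cZ\subseteq\cQ$, then $\lambda_*\le\eta+3\zeta$.
  \end{enumerate}
\end{proposition}

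We shall also use two invariance properties.  First, replacing
$(x_i,y_i)$ by $(-x_i,1-y_i)$ changes neither $V$ nor the sampler, so
we may always take $y=0$.  Second, by \eqref{eq:var}, $\lambda_*$ is
the squared maximal correlation of $\beta$ and $w$.  Since $w$ depends
on $\beta$ only through $\psi$, it is also the squared maximal
correlation of $\psi$ and $w$.  Hence $\lambda_*$, like $T$, depends
only on $y$, $Xb$ and $XBX^T$.

\section{The Complexity of Approximating $\lambda_*$}
\label{sec:complexity}

Call a data set \textit{standard} if the prior is
$\mathrm{N}_p(0,I_p)$, $p\le n^2$, and the entries of $X$ are rational
numbers of absolute value at most $n$.  For such data,
$I_p\preceq\nabla^2V\preceq(1+n^5)I_p$, so the posterior can be sampled
to any inverse-polynomial accuracy in polynomial time
\citep[see, e.g.,][]{dcwy}.  Here is our main result.

\begin{theorem}
  \label{thm:main}
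  Fix $\varepsilon\in(0,1/2)$.  It is NP-hard to distinguish standard
  data sets for which $\lambda_*\ge1-n^{-1/2+\varepsilon}$ from those
  for which $\lambda_*\le n^{-\varepsilon/100}$.  This remains true
  under either one of the further restrictions that
  $p\le n^{\varepsilon}$, or that all entries of $X$ lie in $[-1,1]$.
\end{theorem}

The two alternatives are disjoint once $n$ exceeds a constant
depending on $\varepsilon$, and statements about them refer to such
$n$.  The proof is given in Section~\ref{sec:construction}.

Say that a randomized algorithm \textit{approximates the gap within}
$\alpha(n)$ if, for every standard data set, it returns an interval
$[a,\alpha(n)a]$ that contains $1-\lambda_*$ with probability at least
$2/3$.  Taking a median over $O(\log(1/\delta))$ repetitions raises the
coverage to $1-\delta$.

\begin{corollary}
  \label{cor:main}
  Fix $\varepsilon\in(0,1/2)$.
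  \begin{enumerate}
  \item[(a)] The gap can be approximated within $C\sqrt n\log(2n)$ in
    polynomial time.
  \item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it cannot be
    approximated within $n^{1/2-\varepsilon}$ in polynomial time.
  \item[(c)] Let $\hat u$ be computable in randomized polynomial time,
    with $\Pr(\hat u\ge\lambda_*)\ge2/3$ for every standard data set.
    Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there are arbitrarily
    large standard data sets with $\lambda_*\le n^{-\varepsilon/100}$
    and $\Pr(\hat u\ge1-n^{-1/2+\varepsilon})>1/3$.
  \item[(d)] Consider any sound proof system whose proofs can be
    checked in polynomial time.  Unless $\mathrm{NP}=\mathrm{coNP}$, it
    does not contain polynomial-length proofs of
    $\lambda_*<1-n^{-1/2+\varepsilon}$ for all standard data sets with
    $\lambda_*\le n^{-\varepsilon/100}$.
  \end{enumerate}
\end{corollary}

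\begin{proof}
Since $\nabla^2V\succeq I_p$, the Brascamp--Lieb inequality gives
$\Cov(\beta)\preceq I_p$, and so $T\le1+n^5$.  By
Proposition~\ref{prop:moment}, part (a) only requires an estimate of
$T$ within a constant factor.  A log-concave vector with mean zero and
identity covariance has fourth absolute moment $O(p^2)$ \citep{lv}.  So
Chebyshev's inequality shows that, given $Cp^2$ independent posterior
draws, with probability at least $0.9$ the sample covariance lies
between $\frac12\Cov(\beta)$ and $2\Cov(\beta)$, and the sample mean is
within Mahalanobis distance 1 of $\E\beta$.  On this event, the plug-in
estimates of all the $r_i$, and hence of $T$, are correct within
constant factors.  Using draws with total variation error at most
$1/(10Cp^2)$ lowers the probability by at most $0.1$.

For (b), apply Theorem~\ref{thm:main} with $\varepsilon/2$.  For large
$n$, the gaps in the two alternatives have ratio greater than
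$n^{1/2-\varepsilon}$.  If (c) failed, comparing $\hat u$ with
$1-n^{-1/2+\varepsilon}$ would distinguish the two alternatives.  If (d)
failed, the negative instances of an NP-complete problem would have
short certificates.
\end{proof}

Part (d) covers drift and minorization conditions, couplings and
functional inequalities, whenever the resulting argument has
polynomial length and can be checked efficiently.  All of these are
worst-case statements, and they do not preclude good bounds for a
particular data set.

\begin{remark}
  The method of \citet{dh} estimates $s_l=\mathrm{tr}(K^l)$ and uses
  $u_l=(s_l-1)^{1/l}\ge\lambda_*$.  Tracking the constants in their
  proof of the trace-class property gives $\log s_1\le n\|X\|^2/2$ for
  standard data.  Since $s_l-1\le s_1\lambda_*^{l-1}$, the choice
  $l=n^6\ge2$ gives $u_l\le e\sqrt{\lambda_*}$.  So $u_l$ separates the
  two alternatives in Theorem~\ref{thm:main}, and it is NP-hard to
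  approximate $s_l-1$ even within a factor of $2^l$.
\end{remark}

\section{A Construction: Data Sets That Encode Graphs}
\label{sec:construction}

Let $H$ be a graph on $\{1,\dots,d\}$, and let $2\le\kappa\le d$.
Deciding whether $H$ has an independent set of size $\kappa$ is
NP-complete \citep{karp}.  Let $M\ge d$ be an even integer, and let
$\rho=2^{\bar q}$ be a power of 2 such that
\begin{equation}
  \label{eq:range}
  M^{20}\le\rho\le2^{\sqrt M}\,.
\end{equation}
We take $p=d+2$, write $\beta=(u_1,\dots,u_d,z,t)$, use the prior
$\mathrm{N}_p(0,\rho^2I_p)$, and set $y=0$.  Each row of $X$ is
specified by its linear predictor, as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Type & Linear predictor & Indices & Copies of each \\
\hline
anchor & $u_j$ and $-u_j$ & $1\le j\le d$ & $M^{14}$ \\
anchor & $z$ and $-z$ & & $M^8/4$ \\
anchor & $2t/(M^2\rho)$ & & $(M^{22}-M^{20})\rho^2$ \\
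anchor & $-2t/(M^2\rho)$ & & $(M^{22}+M^{20})\rho^2$ \\
edge & $(M/\rho)\big(u_i+u_j-\frac32t\big)$ & edges $ij$ of $H$ &
  $M^5\rho^2$ \\
trap & $\rho(u_j-t)$ & $1\le j\le d$ & $M^8$ \\
ramp & $\varphi_{jq}=t-z-2^{-q}t-2^q(t-u_j)$ &
  $1\le j\le d$, $1\le q\le\bar q$ & $M^8$ \\
counter & $\chi=\sum_ju_j-\big(\kappa-\frac32\big)t-z$ & & $M^8$ \\
\hline
\end{tabular}
\end{center}

The entries of $X$ are at most $\rho$ in absolute value, and, for large
$M$,
\begin{equation}
  \label{eq:n}
  2M^{22}\rho^2\le n\le3M^{22}\rho^2\,.
\end{equation}

Here is an informal description of how the rows interact.  The anchors
concentrate the posterior near $u=0$, $z=0$, $t=\rho$, where the other
rows have almost no effect.  Far from there, when $u_j$ is close to
$t$, the latent variables of the $j$th trap rows become large relative
to their values at the mode, and $t-u_j$ can change only in very small
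steps.  (A similar sticking at zero is familiar in iteratively
reweighted least squares; see \citet{hl}.)  The anchors are too weak to
pull $u_j$ away quickly.

The edge and ramp rows are strong enough to do so.  An edge row acts
when both of its endpoints are trapped.  The ramps keep $z$ above
roughly $t-2\sqrt{t(t-u_j)}$.  Since the anchors press $z$ downward, the
ramps in turn push $u_j$ away from $t$, with a force that grows as the
steps shrink.  But if $\kappa$ coordinates are trapped at once, the
counter lifts $z$ to $3t/2$, where the ramps no longer act.  The chain
can therefore be held for a long time only by $\kappa$ or more trapped
coordinates with no edges among them.

The next result is proved in Appendix~\ref{app:graph}.

\begin{proposition}
  \label{prop:graph}
  The following statements hold whenever $M$ exceeds an absolute
  constant.
  \begin{enumerate}
  \item[(a)] If $H$ has no independent set of size $\kappa$, then
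    $\lambda_*\le C/M$.
  \item[(b)] If $H$ has an independent set of size $\kappa$, then
    $1-\lambda_*\le CM^{16}/\rho$.
  \item[(c)] In both cases, there is a set $\cQ$ containing the
    posterior mode such that $\Pi(\cQ^c)\le C/M$ and
    $\dtv(K^m(\beta,\cdot),\Pi)\le C/M$ for all $\beta\in\cQ$ and
    $m\ge1$.  Moreover, $T\le CM^{18}$.
  \end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a=\lceil25/\varepsilon\rceil$.  Let $M$ be the least even integer
exceeding both $d$ and a large constant depending on $\varepsilon$, and
let $\rho$ be the power of 2 in $[M^a,2M^a)$.  Then \eqref{eq:range}
holds, and the data set can be written down in time polynomial in $d$.
By \eqref{eq:n},
\begin{equation}
  \label{eq:exponents}
  n^{\varepsilon}\ge M^{50}\,,\qquad
  n^{\varepsilon/100}\le12M^{0.62}\,,\qquad
  \sqrt n\le2M^{11}\rho\,.
\end{equation}
Hence $C/M\le n^{-\varepsilon/100}$ and
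$CM^{16}/\rho\le n^{-1/2+\varepsilon}$, so
Proposition~\ref{prop:graph} gives the two alternatives.

It remains to make the data set standard.  Use the prior
$\mathrm{N}(0,I)$, and replace $X$ either by $\rho X$ or by $\rho^4$
copies of $X/\rho$ placed side by side.  Both choices preserve $XBX^T$,
and hence $\lambda_*$.  The first has $d+2\le n^\varepsilon$ columns and
entries bounded by $\rho^2\le n$.  The second has $(d+2)\rho^4\le n^2$
columns and entries in $[-1,1]$.
\end{proof}

\begin{remark}
  The first choice has $p=d+2$.  Under the exponential time
  hypothesis, the independent set problem cannot be solved in time
  $2^{o(d)}$ \citep{ipz}.  Under that hypothesis, no deterministic
  algorithm distinguishes the alternatives in Theorem~\ref{thm:main} in
  time $2^{o(p)}$ times a polynomial in the input length.
\end{remark}

\section{Mixing From Typical Starts Versus the Spectral Gap}
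\label{sec:versus}

Since the target is log-concave, one might hope that a PG chain which
mixes quickly from typical starting values must have a large gap.  The
construction shows that this is false, with no complexity assumption.

Let $H$ consist of two vertices and no edge, and let $\kappa=2$, so that
$p=4$.  Choose $\rho$ as in the proof of Theorem~\ref{thm:main}, with
$M$ arbitrarily large.  By Proposition~\ref{prop:graph}(c), a single
iteration brings the chain within $n^{-\varepsilon/100}$ of $\Pi$ in
total variation.  This holds from the mode, and from all starting
values outside a set of posterior probability $n^{-\varepsilon/100}$.
Nevertheless, $1-\lambda_*\le n^{-1/2+\varepsilon}$.  Notions of spectral
gap that discount sets of small probability, such as that of
\citet{atchade}, are designed for this kind of situation, and our
hardness results do not apply to them.

In the same example, \eqref{eq:exponents} gives
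\[
\frac{1}{(1-\lambda_*)\,T}\ge\frac{\rho}{CM^{34}}\ge n^{1/2-\varepsilon}\,.
\]
So the exponent $1/2$ in Proposition~\ref{prop:moment} cannot be
reduced, even with four regression coefficients.

\vspace*{8mm}

\noindent{\LARGE \bf Appendix}
\appendix

\section{Preliminaries}
\label{app:prelim}

We take $y=0$ throughout the Appendix.  If $W\sim\mathrm{PG}(1,s)$, then
$\E e^{-aW}=\cosh(s/2)/\cosh(\sqrt{s^2+2a}/2)$.  Differentiating at
$a=0$ gives
\[
\omega(s)=\frac{\tanh(s/2)}{2s}\,,\qquad F(s)=\frac12+s\,\omega(s)\,,\qquad
\iota(s)=-s\,\omega'(s)=\omega(s)-F'(s)\,.
\]
Since $\frac14-F'(s)=\frac14\tanh^2(s/2)$, it follows that
\begin{equation}
  \label{eq:omega}
  \iota(s)\le\omega(s)\le\min\Big\{\frac14,\frac1{2|s|}\Big\}\,,\qquad
  \iota(s)\le\frac{s^2}{16}\,.
\end{equation}
Integrating the Laplace transform over $a>0$ gives
\begin{equation}
  \label{eq:inverse}
  \E\frac1W=\int_{|s|}^\infty r\,\frac{\cosh(s/2)}{\cosh(r/2)}\,dr
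  \le2\int_{|s|}^\infty r\,e^{-(r-|s|)/2}\,dr=4|s|+8\,.
\end{equation}
Next, define
\[
S=S(\beta,w)=\Sigma(w)^{-1}(\beta-\mu(w))
=B^{-1}(\beta-b)+\sum_{i=1}^n\big(w_i\psi_i+\tfrac12\big)x_i\,.
\]
The formulas above show that
\begin{equation}
  \label{eq:score}
  \E[S\mid\beta]=\nabla V\,,\qquad \Cov(S\mid\beta)=J\preceq G\,,\qquad
  \E[\Sigma(w)^{-1}\mid\beta]=G\,.
\end{equation}
They also show that the density $\pi_1(w\mid\beta)$ of Step 1 satisfies
$\nabla_\beta\log\pi_1(w\mid\beta)=\nabla V-S$.

\begin{lemma}
  \label{lem:energy}
  If $f(\beta)=h(X\beta)$, where $h:\R^n\to\R$ is smooth with bounded
  gradient, then
  \[
  \cE(f)\le\E\sum_{i=1}^n(4|\psi_i|+8)\,\big(\partial_ih(\psi)\big)^2\,.
  \]
\end{lemma}

\begin{proof}
Given $w$, the vector $\psi$ is normal with covariance
$X\Sigma(w)X^T\preceq\Omega(w)^{-1}$.  By the Gaussian Poincar\'e
inequality, $\Var(f\mid w)\le\E[\sum_i(\partial_ih(\psi))^2/w_i\mid w]$.
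Take expectations, condition on $\beta$, and apply \eqref{eq:inverse}.
\end{proof}

\begin{lemma}
  \label{lem:level}
  Let $\xi\in\R^r$ have density proportional to $e^{-U}$, where $U$ is
  smooth and strongly convex with bounded Hessian.  Then
  $\E U(\xi)\le U(\xi^\circ)+r$ for every $\xi^\circ\in\R^r$.
\end{lemma}

\begin{proof}
This standard fact follows from
$U(\xi)-U(\xi^\circ)\le(\xi-\xi^\circ)^T\nabla U(\xi)$, since
integration by parts shows that the right-hand side has mean $r$.
\end{proof}

\section{Proof of Proposition~\ref{prop:moment}}
\label{app:moment}

The upper bound combines a Cram\'er--Rao argument with the dual form of
Bochner's identity, as used by \citet{cfm}.  \citet{ap} transfer
Poincar\'e inequalities to Markov chains under a uniform bound on
Fisher information.  A uniform bound on $J$ would lose too much here,
and we replace it with an integration by parts.

\begin{proof}
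For $c\in\R^n$, Lemma~\ref{lem:energy} gives $\cE(c^T\psi)\le8c^TDc$.
By \eqref{eq:var}, $(1-\lambda_*)(T-1)\le8$, which proves the lower
bound because $1-\lambda_*\le1$.

For the upper bound, we may assume that $X\ne0$ and $p\le n$.  Indeed,
we can transform $B$ to the identity and discard the coordinates
orthogonal to the rows of $X$.  This preserves $\lambda_*$ and $T$, and
does not increase $n_b$.  After a further linear change of variables,
which preserves all three quantities, we have $\Cov(\beta)=I_p$.  Then
\begin{equation}
  \label{eq:XDX}
  X^TD^{-1}X\preceq TI_p\,.
\end{equation}
Let $U$ be either a smooth, compactly supported function or the
function $|\beta|^2/2$.  Put $v=\nabla U$ and $f=v^T\nabla V-\dv v$.
Integration by parts gives
\begin{equation}
  \label{eq:bochner}
  \E[fh]=\E[v^T\nabla h]\,,\qquad
  \|f\|^2=\E\|\nabla^2U\|_{\mathrm{HS}}^2+\E[v^T\nabla^2V\,v]\,,
\end{equation}
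where $h$ is any $C^1$ function with polynomially bounded gradient, and
$\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm.  The second
formula is Bochner's identity.

\medskip\noindent\textit{Step 1: A bound on $\sum_ir_i$.}
Take $U=|\beta|^2/2$, so that $f=\beta^T\nabla V-p$.  By
\eqref{eq:bochner}, $\E f=0$ and $\E[f\beta]=\E\beta$.  Since
$\Cov(\beta)=I_p$ and $s^2F'(s)\le1$, the Cauchy--Schwarz inequality and
\eqref{eq:bochner} give
\[
|\E\beta|^2\le\|f\|^2\le p+n+\E[\beta^TB^{-1}\beta]\,.
\]
Also, $sF(s)\ge-1/2$, so
$2\beta^T\nabla V\ge\beta^TB^{-1}\beta-b^TB^{-1}b-n$.  Taking
expectations yields $\E[\beta^TB^{-1}\beta]\le2p+n_b$.  Hence
$\E|\beta|^2=p+|\E\beta|^2\le6n_b$.  Now
$r_i\le2+(r_i-1)^2/r_i=2+\E\psi_i^2/r_i$, so \eqref{eq:XDX} gives
\begin{equation}
  \label{eq:sumr}
  \sum_{i=1}^nr_i\le2n+T\,\E|\beta|^2\le8n_bT\,.
\end{equation}

\medskip\noindent\textit{Step 2: Reduction to a bound on $J$.}
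From now on, $U$ has compact support.  The resulting functions $f$ are
dense among the mean-zero elements of $L^2(\Pi)$ \citep[Lemma~3]{cfm}.
We have $\E|v|^2=\E[fU]\le\|f\|\,(c_0\E|v|^2)^{1/2}$ by the KLS
inequality.  Together with \eqref{eq:bochner}, this shows that
\begin{equation}
  \label{eq:v}
  \E|v|^2\le c_0\|f\|^2\,,\qquad
  \E\|\nabla^2U\|_{\mathrm{HS}}^2\le\|f\|^2\,.
\end{equation}
Let $\tilde f(\beta,w)=v^TS-\dv v$.  Integration by parts against the
normal density gives $\E[\tilde f\mid w]=0$.  By \eqref{eq:score},
$\E[\tilde f\mid\beta]=f$ and $\Var(\tilde f\mid\beta)=v^TJv$.
Therefore $\|f\|^2=\E[(f-Pf)\tilde f]$, and
\begin{equation}
  \label{eq:CR}
  \|f\|^4\le\cE(f)\,\big(\|f\|^2+\E[v^TJv]\big)\,.
\end{equation}

\medskip\noindent\textit{Step 3: The bound on $J$.}
Define
\[
\theta_i(s)=\int_0^s\big(\omega(a)-1/r_i\big)_+\,da\,,\qquad
\Theta(\beta)=\sum_{i=1}^n\theta_i(\psi_i)\,x_i\,.
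\]
By \eqref{eq:omega}, the integrand vanishes for $|a|>r_i/2$, and
$|\theta_i|\le(1+\log r_i)/2$.  So \eqref{eq:XDX} and \eqref{eq:sumr}
imply that, for all $\beta$,
\[
|\Theta(\beta)|\le\Big(T\sum_ir_i\,\theta_i(\psi_i)^2\Big)^{1/2}
\le\sqrt{2n_b}\;T\big(1+\log(8n_bT)\big)=:\Theta_*\,.
\]
Apply the first formula in \eqref{eq:bochner} with $h=\Theta^Tv$, and
then use \eqref{eq:v}, to get
\[
\E\sum_i\theta_i'(\psi_i)(x_i^Tv)^2
=\E\big[\Theta^T(fv-\nabla^2U\,v)\big]\le2\sqrt{c_0}\,\Theta_*\|f\|^2\,.
\]
Since $\iota\le\omega\le1/r_i+\theta_i'$, we conclude from
\eqref{eq:XDX} and \eqref{eq:v} that
$\E[v^TJv]\le(c_0T+2\sqrt{c_0}\,\Theta_*)\|f\|^2$.  By \eqref{eq:CR},
\eqref{eq:var} and density,
\[
\frac1{1-\lambda_*}\le1+c_0T+2\sqrt{c_0}\,\Theta_*\,. \qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:criterion}}
\label{app:criterion}

\begin{proof}
Let $Z_j=S_j/\sqrt{(\Sigma(w)^{-1})_{jj}}$.  Given $w$, each $Z_j$ is
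standard normal.  By the conditional Cauchy--Schwarz inequality,
\[
(Pf)^2\le(p+1)\,\E\Big[\frac{f^2}{1+|Z|^2}\Bigm|w\Big]\,.
\]
Fix $\beta\notin\cZ$, and choose $j$ such that $a=|\partial_jV(\beta)|$
exceeds $L\sqrt{G_{jj}(\beta)}$.  By \eqref{eq:score} and Chebyshev's
inequality, $\Pr(|S_j|<a/2\mid\beta)\le4G_{jj}/a^2$.  When
$|S_j|\ge a/2$, we have $(1+|Z|^2)^{-1}\le4(\Sigma(w)^{-1})_{jj}/a^2$,
and the right-hand side has conditional mean $4G_{jj}/a^2$.  Thus
$\E[(1+|Z|^2)^{-1}\mid\beta]\le8/L^2$, and so
\begin{equation}
  \label{eq:outside}
  \E(Pf)^2\le\zeta\|f\|^2\qquad\text{whenever $f$ vanishes on $\cZ$}\,.
\end{equation}
For the indicator of $\cZ^c$, this gives
$\Pi(\cZ^c)^2\le\zeta\,\Pi(\cZ^c)$, which proves (a).

Next, let $\beta,\beta'\in\cQ$, and put $\Delta=\beta'-\beta$.  The score
of $\pi_1(\cdot\mid\beta)$ has mean zero and covariance $J(\beta)$, so
\[
\int\big|\pi_1(w\mid\beta')-\pi_1(w\mid\beta)\big|\,dw
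\le\int_0^1\big(\Delta^TJ(\beta+s\Delta)\Delta\big)^{1/2}ds\le\eta\,.
\]
Hence $\dtv(K(\beta,\cdot),K(\beta',\cdot))\le\eta/2$.  Averaging over
$\beta'\sim\Pi$, with the trivial bound 1 when $\beta'\notin\cQ$, proves
(b).

Finally, suppose that $\cZ\subseteq\cQ$.  Write $f=f_1+f_2$, where $f_1$
is supported on $\cQ$ and $f_2$ on $\cQ^c$.  The function
$\pi(\beta)[k(\beta,\beta')-\pi(\beta')]$ is symmetric, and
$2|f_1(\beta)f_1(\beta')|\le f_1(\beta)^2+f_1(\beta')^2$.  So (a) and (b)
give
\begin{align*}
\Var(Pf_1)
&=\iint f_1(\beta)f_1(\beta')\,\pi(\beta)
  \big[k(\beta,\beta')-\pi(\beta')\big]\,d\beta'\,d\beta\\
&\le\iint f_1(\beta)^2\,\pi(\beta)
  \big|k(\beta,\beta')-\pi(\beta')\big|\,d\beta'\,d\beta
\le(\eta+2\zeta)\|f_1\|^2\,.
\end{align*}
Combining this with \eqref{eq:outside}, we obtain
\[
\Var(Pf)\le\big(\sqrt{\eta+2\zeta}\,\|f_1\|+\sqrt\zeta\,\|f_2\|\big)^2
\le(\eta+3\zeta)\|f\|^2\,,
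\]
and (c) follows from \eqref{eq:var}.
\end{proof}

\section{Proof of Proposition~\ref{prop:graph}}
\label{app:graph}

All constants implied by $O(\cdot)$ are absolute, and $M$ is larger than
a suitable absolute constant.  Subscripts $j$, $z$ and $t$ on $\partial$
and $G$ refer to the coordinates $u_j$, $z$ and $t$.  We apply
Proposition~\ref{prop:criterion} with $L=M$, so that $\zeta=O(1/M)$.

We begin with some bookkeeping.  Since $d\le M$ and $\bar q\le\sqrt M$,
there are at most $M^{10}$ trap, ramp and counter rows in all.  Call a
row \textit{dormant} at $\beta$ if its predictor is at most $-M/3$.
Both $\ell(s)$ and $F(s)$ are at most $e^s$, and $n\rho e^{-M/3}\le1$ by
\eqref{eq:range} and \eqref{eq:n}.  So the dormant rows together
contribute at most 1, in absolute value, to $V$ and to each of its first
partial derivatives.

The function $\ell(s)+\ell(-s)$ lies between $|s|$ and $|s|+2$, and has
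derivative $\tanh(s/2)$.  Let $V_0(t)$ be the contribution to $V$ of the
anchors for $t$.  Then
\[
V_0'(t)=2M^{20}\rho\Big[\tanh\Big(\frac{t}{M^2\rho}\Big)-\frac1{M^2}\Big]\,.
\]
Thus $V_0$ is convex with minimizer $t_*\in[\rho,1.01\rho]$, and
\begin{equation}
  \label{eq:pin}
  V_0''\ge M^{18}\ \text{ on }[0,2\rho]\,,\qquad
  V_0(t)-V_0(t_*)\ge\tfrac12M^{18}\big(|t-t_*|-1\big)\ \text{ on }\R\,.
\end{equation}

\subsection{The set $\cZ$}

\begin{lemma}
  \label{lem:Z}
  Let $\beta\in\cZ$, and let $A=\{j:u_j\ge1\}$.  Then
  $0.9\rho<t<1.1\rho$ and $z>-1$.  If $A$ is not empty, then $A$ is an
  independent set of size at least $\kappa$, and $u_j\ge0.9t$ for all
  $j\in A$.
\end{lemma}

\begin{proof}
\textit{Step 1: The coordinate $t$.}  At every point of $\R^p$, the rows
other than anchors contribute $O(M^{10}\rho)$ to $\partial_tV$, and
$G_{tt}=O(M^{10}\rho^2)$.  Since $\beta\in\cZ$, we get
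$|V_0'(t)+t/\rho^2|=O(M^{10}\rho)$.  The function $V_0'(t)+t/\rho^2$ is
increasing, lies in $[0,1]$ at $t_*$, and has slope at least $M^{18}$ on
$[0,2\rho]$.  Hence $|t-t_*|=O(M^{-8}\rho)$, which proves the claim
about $t$.

\medskip\noindent\textit{Step 2: Traps and edges.}  If $u_j\ge0$, then
the prior, the anchors taken together, and every other row all make
nonnegative contributions to $\partial_jV$.  At every point,
$G_{jj}=O(M^8\rho^2)$, so $\partial_jV=O(M^5\rho)$ on $\cZ$.  If
$u_j\ge t$, the traps alone would contribute at least $M^8\rho/2$.  Hence
\[
\delta_j:=t-u_j>0\qquad\text{for all }j\,.
\]
If $u_i+u_j\ge3t/2$ for an edge $ij$, then $u_j>0$, and that edge would
contribute at least $M^6\rho/2$.  Hence
\begin{equation}
  \label{eq:edges}
  u_i+u_j<3t/2\qquad\text{for every edge }ij\,.
\end{equation}

\medskip\noindent\textit{Step 3: The coordinate $z$.}  Let
$\Phi=F(\chi)+\sum_{j,q}F(\varphi_{jq})$.  Then
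\[
\partial_zV=z/\rho^2+\tfrac14M^8\tanh(z/2)-M^8\Phi\,,
\]
and this is $O(M^6)$ because $G_{zz}=O(M^{10})$.  Since $\Phi\ge0$, we
must have $z>-1$.  If $z\ge(d+1)t$, then $\chi$ and all the
$\varphi_{jq}$ would be at most $-t$ by Step 2.  These rows would be
dormant, and $\partial_zV$ would exceed $M^8/5$.  So $z<(d+1)t$, the term
$z/\rho^2$ is $O(1)$, and
\begin{equation}
  \label{eq:balance}
  \Phi=\tfrac14\tanh(z/2)+O(M^{-2})\,.
\end{equation}
In particular $\Phi<1/2$, so every $\varphi_{jq}$ is negative.

\medskip\noindent\textit{Step 4: A sharper bound on $G_{jj}$.}  Let $q_j$
maximize $\varphi_{jq}$ over $q$, so that it minimizes
$2^{-q}t+2^q\delta_j$, and put $R_j=2^{q_j}$.  Comparison with
$q_j\pm1$ gives
\begin{equation}
  \label{eq:opt}
  t\le2R_j^2\delta_j\ \text{ if }q_j<\bar q\,,\qquad
  R_j^2\delta_j\le2t\ \text{ if }q_j>1\,.
\end{equation}
The traps and ramps contribute $M^8$ times
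\[
\rho^2\omega(\rho\delta_j)+\sum_{q=1}^{\bar q}4^q\omega(\varphi_{jq})
\]
to $G_{jj}$, and we claim that this expression is $O(R_j^2)$.  If
$q_j=\bar q$, then $R_j=\rho$, and the claim follows from $\omega\le1/4$.
Suppose that $q_j<\bar q$.  The terms with $q\le q_j+1$ again sum to
$O(R_j^2)$.  For $q\ge q_j+2$, Step 3 and \eqref{eq:opt} give
\[
|\varphi_{jq}|\ge\varphi_{jq_j}-\varphi_{jq}
\ge(2^q-R_j)\delta_j-t/R_j\ge(2^q-3R_j)\delta_j\ge2^{q-2}\delta_j\,.
\]
By \eqref{eq:omega}, these terms and the trap term sum to
$O(\rho/\delta_j)$, which is $O(R_j^2)$ by \eqref{eq:opt} and Step 1.
This proves the claim.  The prior and the remaining rows contribute
$O(M^{14})$ to $G_{jj}$.  Therefore
\begin{equation}
  \label{eq:tolerance}
  \partial_jV=O(M^8+M^5R_j)\,.
\end{equation}

\medskip\noindent\textit{Step 5: The set $A$.}  For $j\in A$, we have
$\partial_jV\ge0.4M^{14}+M^8R_jF(\varphi_{jq_j})$.  Comparing this with
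\eqref{eq:tolerance} gives
\[
R_j\ge M^9/C\,,\qquad\max_qF(\varphi_{jq})=O(M^{-3})\,.
\]
In particular $q_j>1$, so $\delta_j\le2t/R_j^2$ and $u_j\ge0.9t$.  By
\eqref{eq:edges}, $A$ is independent.  For $j\notin A$, we have
\begin{equation}
  \label{eq:ramp}
  \varphi_{jq}\le t+1-2^q(t-1)\le-2^{q-2}\rho\,,
\end{equation}
so these ramps are dormant.  Altogether,
$\sum_{j,q}F(\varphi_{jq})=O(1/M)$.

Now suppose that $A$ contains some $j$.  Since $\varphi_{jq_j}<0$, we
have $z>t-t/R_j-R_j\delta_j\ge t-3t/R_j\ge0.9t$.  Then
\eqref{eq:balance} forces $F(\chi)\ge0.2$, and so
\[
-2\le\chi\le|A|\,t+d-\big(\kappa-\tfrac32\big)t-0.9t
=\big(|A|-\kappa+0.6\big)t+d\,.
\]
Because $0.4t>d+2$, this implies $|A|\ge\kappa$.
\end{proof}

\subsection{Proof of part (a)}

Consider the region
$\mathcal{R}=\{\beta:\max_ju_j<1,\ z>-1,\ t>0.9\rho\}$.  On
$\mathcal{R}$, the edge predictors are at most $-M$, the trap predictors
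are at most $-\rho^2/2$, the ramps satisfy \eqref{eq:ramp}, and
$\chi\le-\rho/4$.  So every row other than an anchor is dormant.  Denote
the bound just given for row $i$ by $-a_i$.

For $\Delta\in\R^p$, let
$\Delta_*=\max\{|\Delta_1|,\dots,|\Delta_d|,|\Delta_t|\}$.  We claim that
\begin{equation}
  \label{eq:gadget}
  \sum_{i\text{ not an anchor}}\frac{(x_i^T\Delta)^2}{a_i}
  =O\big(M^9\Delta_*^2+\Delta_z^2\big)\,.
\end{equation}
Indeed, the edges and traps each contribute $O(M^9\Delta_*^2)$.  The
counter contributes $O(M^8\rho^{-1}(M^2\Delta_*^2+\Delta_z^2))$.  The
ramps contribute at most
\[
M^9\sum_{q=1}^{\bar q}\frac{(|\Delta_z|+2^{q+1}\Delta_*)^2}{2^{q-2}\rho}
=O\big(M^9\rho^{-1}\Delta_z^2+M^9\Delta_*^2\big)\,.
\]
Since $\rho\ge M^{20}$, the claim follows.  By \eqref{eq:omega}, the sum
in \eqref{eq:gadget} bounds the contribution of these rows to both
$\Delta^TG\Delta$ and $\Delta^TJ\Delta$ on $\mathcal{R}$.  Adding the
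anchors and the prior, we find that
\[
G_{jj}=O(M^{14})\,,\qquad G_{zz}=O(M^8)\,,\qquad G_{tt}=O(M^{18})
\qquad\text{on }\mathcal{R}\,.
\]

Suppose that $\beta\in\cZ$ and that the set $A$ of Lemma~\ref{lem:Z} is
empty.  Then $\beta\in\mathcal{R}$ and $t<1.1\rho$.  The prior terms
$u_j/\rho^2$ and $z/\rho^2$ have the same signs as the corresponding
anchor terms.  So the definition of $\cZ$ and \eqref{eq:pin} give
\[
M^{14}|\tanh(u_j/2)|=O(M^8)\,,\quad M^8|\tanh(z/2)|=O(M^5)\,,\quad
M^{18}|t-t_*|=O(M^{10})\,.
\]
Hence, for a suitable absolute constant $c_1$, the point $\beta$ lies in
the box
\[
\cQ=\Big\{\beta:\ \max_j|u_j|\le c_1M^{-6},\ \ |z|\le c_1M^{-3},\ \
|t-t_*|\le c_1M^{-8}\Big\}\subseteq\mathcal{R}\,.
\]

Let $\Delta$ be a difference of two points of $\cQ$.  Use
$\iota(s)\le s^2/16$ for the anchors, and \eqref{eq:gadget} for the other
rows.  On $\cQ$, the predictors of the anchors for $t$ are $O(M^{-2})$,
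and so
\begin{align*}
\Delta^TJ\Delta
&=O\big(M^{15}M^{-12}\Delta_*^2+M^8M^{-6}\Delta_z^2
+M^{18}M^{-4}\Delta_t^2+M^9\Delta_*^2+\Delta_z^2\big)\\
&=O(M^{-2})\,.
\end{align*}
Thus $\cQ$ satisfies the hypothesis of Proposition~\ref{prop:criterion}
with $\eta=O(1/M)$, whatever the graph.  If $H$ has no independent set
of size $\kappa$, then Lemma~\ref{lem:Z} shows that $\cZ\subseteq\cQ$, and
hence $\lambda_*\le\eta+3\zeta=O(1/M)$. \qed

\subsection{Proof of part (c)}

Let $\beta^\circ=(0,\dots,0,0,t_*)\in\mathcal{R}$, so that
$V(\beta^\circ)=V_0(t_*)+O(M^{15})$.  Put $Y=\sum_j|u_j|+|t-t_*|$.  Every
term of $V$ is nonnegative.  Keeping only the anchors for $u$ and $t$,
and using \eqref{eq:pin}, we get
\begin{equation}
  \label{eq:Y}
  V(\beta)-V(\beta^\circ)\ge Y-O(M^{18})\,.
\end{equation}
By Lemma~\ref{lem:level} and Markov's inequality,
\begin{equation}
  \label{eq:far}
  \Pi(Y\ge\rho/2)=O(M^{18}/\rho)=O(M^{-2})\,.
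\end{equation}
At a point of $\cZ\setminus\cQ$, the set $A$ is not empty, so
$Y\ge\rho/2$ by Lemma~\ref{lem:Z}.  Hence
$\Pi(\cQ^c)\le\zeta+O(M^{-2})=O(1/M)$.  The mode lies in $\cZ$ and has
$Y=O(M^{18})$ by \eqref{eq:Y}, so it lies in $\cQ$.  The total variation
bound for $m=1$ is Proposition~\ref{prop:criterion}(b), and the distance
to $\Pi$ is nonincreasing in $m$.

It remains to bound $T$.  We have $\Pi(\cQ)\ge1/2$, and $\cQ$ has diameter
at most 1.  So, for each unit vector $c$, the density of $c^T\beta$ has
supremum at least $1/2$.  A log-concave density on $\R$ with standard
deviation $\sigma$ is bounded by $1/\sigma$ \citep[Lemma~5.5]{lv}, so
$\Cov(\beta)\preceq4I_p$.  Also, $r_i\ge a_i/2$ for every row that is not
an anchor.  Using \eqref{eq:gadget} for those rows and $r_i\ge1$ for the
anchors, we get $X^TD^{-1}X\preceq CM^{18}I_p$.  Hence $T=O(M^{18})$.
\qed

\subsection{Proof of part (b)}

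Now let $A$ be an independent set of size exactly $\kappa$.  Change
coordinates to
\[
\delta=(t-u_j)_{j\in A}\,,\qquad\xi=\big(t,z,(u_j)_{j\notin A}\big)\,.
\]
Let $\tau=M^{-15}$.  We first show that the marginal posterior density
of $\delta$ is constant, up to a bounded factor, on the cube
$[\tau,2\tau]^A$.  Define
\[
\cG=\Big\{\xi:\ |t-t_*|+\big|z-\tfrac32t_*\big|
+\sum_{j\notin A}|u_j|\le\rho/10\Big\}\,.
\]
On $[\tau,2\tau]^A\times\cG$, we have $t\ge0.9\rho$ and $u_j\le t-\tau$
for all $j$.  So the trap predictors are at most $-\rho\tau\le-M$, and the
ramp predictors are at most $t-z\le-0.4\rho$.  Each edge has an endpoint
outside $A$, so its predictor is at most
$(M/\rho)(\rho/10-t/2)\le-M/3$.  All these rows are dormant.  The
anchors, the counter and the prior then give
$|\partial V/\partial\delta_j|\le2M^{14}$.  Since $\kappa\tau\le M^{-14}$,
\begin{equation}
  \label{eq:flat}
  |V(\delta,\xi)-V(\delta',\xi)|\le2\qquad
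  \text{for }\delta,\delta'\in[\tau,2\tau]^A\text{ and }\xi\in\cG\,.
\end{equation}

Next, fix $\delta\in[\tau,2\tau]^A$.  We claim that
$\Pi(\xi\in\cG\mid\delta)\ge1/2$.  In the new coordinates,
\begin{equation}
  \label{eq:z}
  z=\tfrac32t-\sum_{j\in A}\delta_j+\sum_{j\notin A}u_j-\chi\,.
\end{equation}
Let $\xi^\circ=(t_*,\frac32t_*,0)\in\cG$ and
$\gamma=\kappa M^{14}+\frac38M^8\le2M^{15}$.  At $(\delta,\xi^\circ)$ we
have $\chi<0$, so
\[
V(\delta,\xi^\circ)\le V_0(t_*)+\gamma t_*+O(M^{15})\,.
\]
For arbitrary $\xi$, keep only the anchors and the counter, and use
$\ell(\chi)\ge\chi_+$ and \eqref{eq:z}.  This gives
\begin{align*}
V(\delta,\xi)
&\ge V_0(t)+M^{14}\sum_{j\in A}(t-\delta_j)+M^{14}\sum_{j\notin A}|u_j|
+\tfrac14M^8z+M^8\chi_+\\
&\ge V_0(t)+\gamma t+\sum_{j\notin A}|u_j|+|\chi|-O(1)\,.
\end{align*}
Subtracting, and using \eqref{eq:pin}, we obtain
\[
V(\delta,\xi)-V(\delta,\xi^\circ)
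\ge|t-t_*|+\sum_{j\notin A}|u_j|+|\chi|-O(M^{18})\,.
\]
Apply Lemma~\ref{lem:level} to the conditional density of $\xi$.  It
shows that $|t-t_*|$, $\sum_{j\notin A}|u_j|$ and $|\chi|$ have
conditional means $O(M^{18})$.  By \eqref{eq:z}, so does
$|z-\frac32t_*|$.  Since $\rho\ge M^{20}$, the claim follows from Markov's
inequality.

The claim and \eqref{eq:flat} imply that, for
$\delta,\delta'\in[\tau,2\tau]^A$,
\begin{equation}
  \label{eq:marginal}
  \int e^{-V(\delta,\xi)}\,d\xi\le2\int_{\cG}e^{-V(\delta,\xi)}\,d\xi
  \le2e^2\int e^{-V(\delta',\xi)}\,d\xi\,.
\end{equation}

Finally, fix a nonzero smooth function $h_0$ supported in $[1,2]$, and
let $f=\prod_{j\in A}h_0(\delta_j/\tau)$.  By \eqref{eq:marginal},
integrals over the cube can be compared with Lebesgue integrals, so
\[
\E\sum_{j\in A}\Big(\frac{\partial f}{\partial\delta_j}\Big)^2
=O(\kappa\tau^{-2})\,\|f\|^2\,.
\]
Regard $f$ as a function of one trap predictor, $-\rho\delta_j$, for each
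$j\in A$.  These predictors are at most $2\rho\tau$ in absolute value on
the support of $f$.  Lemma~\ref{lem:energy} gives
\[
\cE(f)\le\frac{8\rho\tau+8}{\rho^2}\;O(\kappa\tau^{-2})\,\|f\|^2
=O\big(M^{16}/\rho\big)\,\|f\|^2\,.
\]
On the support of $f$ we have $Y\ge t_*-2\tau\ge\rho/2$.  So
\eqref{eq:far} and the Cauchy--Schwarz inequality give
$\Var(f)\ge\|f\|^2/2$.  By \eqref{eq:var}, $1-\lambda_*=O(M^{16}/\rho)$.
\qed

\end{document}
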